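# The Price of Unseen Nodes: Sharp Out-of-Sample Rates for Nodal Heterogeneity in Poisson Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the NetworkNet model of Xing and Yu (2026), Poisson edge counts are driven by two compositional functions of nodal attributes. We ask how well these functions can be predicted at new nodes. We assume independent uniform attributes, polynomially many in the number of nodes $n$, of which each function uses a fixed number $r$. Besides the usual noise and interpolation terms, the minimax $L_2$ error can contain a third term $n^{-1/2-c/r}$, caused by small regions that contain no node. Dimension reduction can therefore stop at $n^{-1/2}$, although the network has order $n^2$ edges. We find the rate, up to logarithms, in two settings. For sums of a fixed number of $\gamma$-smooth functions of $s<r$ unknown linear indices, $c=\gamma-(s-1)/2$, with no separation of the indices required. For general Hölder compositions we prove an upper bound, and we show that a family including Lipschitz additive models with unknown link attains it. For that family, no choice of design removes the third term. For deep compositions with uniformly smooth layers and large $r$, we bound $c$ from both sides but do not determine it.

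## 1 Introduction

Citation, trade and lending networks keep acquiring members. A model that explains a node's expansiveness and popularity by its attributes can predict a newcomer's links before any are observed. The accuracy of such predictions is measured over the attribute space, not over the nodes already present.

Xing and Yu (2026) give a guarantee of this kind for NetworkNet. Let $\tilde\gamma$ and $\tilde s$ be the effective smoothness and dimension of the compositional class, let $\rho=\tilde\gamma/(2\tilde\gamma+\tilde s)$, and let $r$ count the active attributes. Their Theorem 1 bounds the error at the observed nodes by $n^{-\rho}\log^2n$. Their Theorem 2 bounds the error over the attribute space, for regular fixed designs and under further conditions, by
$$n^{-\rho}\log^2 n+n^{\rho-1/r}/\log^2 n .$$
This diverges when $r>1/\rho$. One might hope to remove $r$ altogether, as in ordinary regression. One might also hope to replace $n^{-\rho}$ by $n^{-2\rho}$, since order $n^2$ counts are observed. This raises the following question.

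*How far can the out-of-sample rate be improved, and must it depend on the number of active attributes?*

Two lines of work bear on it. In regression with a fixed noise level, structure removes the ambient dimension from the rate. This holds for projection pursuit (Chen, 1991), additive models with unknown link (Horowitz and Mammen, 2007) and general compositions (Schmidt-Hieber, 2020). For relational data, Graham et al. (2021) obtain Hölder rates in the number of nodes under dyadic dependence, and Luo et al. (2026) obtain them in the number of comparisons in a ranking model.

In the present model, degrees reveal each nodal effect almost exactly, so optimal recovery is equally relevant. Bauer et al. (2017) study noiseless random samples of Hölder functions. DeVore et al. (2025) show that, for Besov balls, the low-noise minimax rate is the sum of a noise term and an interpolation term. Nonconvex classes behave differently. Ridge functions can hide in corners of the cube, which obstructs uniform recovery (Doerr and Mayer, 2021). Grohs and Voigtlaender (2024) and Grohs et al. (2025) hide hat functions between sample points. The latter show that the $L_2$ sampling exponent of ReLU approximation spaces is at most $1/2+1/r$, without a matching recovery bound. Our lower bounds use this idea of hiding. For our classes, we also determine how many bumps can be hidden at once.

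We make three contributions, all for independent uniform attributes and fixed $r$. First, we find the minimax rate for projection pursuit heterogeneity up to logarithms. The main difficulty is to show that cancellation between arbitrarily close directions hides no more than a single ridge function can. Second, we give an upper bound for every compositional class and show that it is attained by a family with rough first and last layers. Third, we show that deep smooth compositions are polynomially harder than projection pursuit with the same $(\tilde\gamma,\tilde s,r)$, provided $\tilde s\ge2$, $\tilde\gamma>\tilde s/2$ and $r$ is large.

Section 2 presents the model, the estimator and the results. Section 3 gives examples and Section 4 concludes. All proofs are in the Supplementary Materials that follow.

## 2 Methods

### 2.1 Notation

Let $\mu$ be Lebesgue measure on the unit cube and $\mu_n$ the empirical measure of the attributes. Their $L_2$ norms are $\|\cdot\|$ and $\|\cdot\|_n$. The $C^\gamma$ norm controls all derivatives up to order $\lceil\gamma\rceil-1$ and the $(\gamma-\lceil\gamma\rceil+1)$-Hölder constants of the highest ones. Thus $\gamma=1$ means Lipschitz. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the class parameters, including $r$. We write $\ell=\log n$ and take $n$ large.

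### 2.2 Model

The attributes $x_1,\dots,x_n$ are independent and uniform on $[0,1]^p$, with $r\le p\le n^4$. Up to rescaling, this is the design used in the simulations of Xing and Yu (2026). Given the attributes, we observe independent counts
$$A_{ij}\sim\mathrm{Poisson}\big(\exp\{[\alpha(x_i)+\beta(x_j)]/Z_n\}\big),\qquad i\ne j,$$
where $Z_n\in[1,\sqrt n]$ is known.

For a class $\mathcal C$ of functions on $[0,1]^r$, let $\mathcal C^{[p]}$ consist of the maps $x\mapsto f(x_S)$, where $f\in\mathcal C$ and $S$ is an ordered $r$-tuple of distinct attributes. The out-of-sample minimax error $R_n(\mathcal C)$ is defined by
$$R_n(\mathcal C)^2=\inf_{\hat\eta}\ \sup_{\alpha,\beta\in\mathcal C^{[p]}}\mathbb E\iint[\hat\eta(x,x')-\alpha(x)-\beta(x')]^2\,d\mu(x)\,d\mu(x').$$
This loss needs no identifiability constraint. If $\hat\eta=\hat\alpha+\hat\beta$ and both pairs are normalized to have equal integrals, it is within a factor of two of $\|\hat\alpha-\alpha\|^2+\|\hat\beta-\beta\|^2$.

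**Definition 1 (Compositional class).** The class $\mathcal F$ consists of the functions $e_J\circ\dots\circ e_1$, where $e_u:[0,1]^{k_u}\to[0,1]^{k_{u+1}}$, $k_1=r$ and $k_{J+1}=1$. Each component of $e_u$ depends on at most $s_u$ coordinates and has $C^{\gamma_u}$ norm at most $B$. The radius $B$ is fixed and large enough in terms of the other parameters. Put
$$\tilde\gamma_u=\gamma_u\prod_{v>u}(\gamma_v\wedge1),\qquad q=\max_u s_u/\tilde\gamma_u,\qquad \underline\gamma=\min_u\tilde\gamma_u .$$
Let $\tilde u$ be the first layer attaining $q$, and set $\tilde s=s_{\tilde u}$ and $\tilde\gamma=\tilde\gamma_{\tilde u}$. We assume the usual nondegeneracy condition $\tilde s\le\min_{u\le\tilde u}k_u$.

**Definition 2 (Projection pursuit class).** For $m\ge1$, $1\le s<r$ and $\gamma>0$, the class $\mathcal P$ consists of the functions $\sum_{k=1}^m g_k(U_kx)$. Here the $U_k$ are arbitrary $s\times r$ matrices with orthonormal rows, and $\|g_k\|_{C^\gamma(\mathbb R^s)}\le B$. For this class put $\tilde s=s$, $\tilde\gamma=\underline\gamma=\gamma$ and $q=s/\gamma$.

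Up to affine rescaling, $\mathcal P$ lies in a compositional class with the same indices. In both definitions, $1\le\underline\gamma q\le r$ and $\rho=1/(2+q)$. The rate suggested by the number of edges is
$$\varepsilon_n=(Z_n/n)^{2/(2+q)} .$$

### 2.3 Algorithm

Let $B_0$ bound the functions in $\mathcal C$. Let $L(y)$ be $Z_n$ times the logarithm of the projection of $y$ onto $[e^{-2B_0}/2,\,2e^{2B_0}]$. Take disjoint groups $I_1,I_2,I_3$ of $n'=\lfloor n/3\rfloor$ nodes each.

1. For $i\in I_1\cup I_2$, compute $Y_i=L(\sum_{j\in I_3}A_{ij}/n')$.
2. For each tuple $S$, fit $\hat f_S$ by least squares on $I_1$. The fit ranges over a smallest sup-norm $\varepsilon_n$-net contained in $\{f(x_S)+c:f\in\mathcal C,\ |c|\le B_0\}$.
3. Let $\hat f_\alpha$ be the $\hat f_S$ with the smallest squared error on $I_2$.
4. Obtain $\hat f_\beta$ in the same way from $A^\top$, exchanging $I_1$ and $I_3$.
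5. Return $\hat\eta(x,x')=\hat f_\alpha(x)+\hat f_\beta(x')-L\big(\sum_{i\in I_1,j\in I_3}A_{ij}/n'^2\big)$.

This estimator achieves all the upper bounds below. It uses the class parameters, and we make no claim of computational efficiency.

### 2.4 Theoretical Results

**Theorem 1 (Projection pursuit).** *For every class $\mathcal P$,*
$$\varepsilon_n+\Delta_n(\mathcal P)\ \lesssim\ R_n(\mathcal P)\ \lesssim\ \varepsilon_n+\Delta_n(\mathcal P)\log^Cn,\qquad \Delta_n(\mathcal P)=n^{-\gamma/s}+n^{-\frac12-\frac{2\gamma-s+1}{2r}} .$$

The terms $\varepsilon_n$ and $n^{-\gamma/s}$ already occur for a Hölder function of $s$ variables. The last term comes from about $n^{(s-1)/r}$ empty cells along an $(s-1)$-dimensional face of the cube. Compositions can hide more bumps, and can hide them in the interior. The next assumption describes classes that hide as many as their entropy permits.

**Assumption 1 (Rough end layers).** We have $J\ge3$, $\gamma_1\le1$, $\gamma_J\le1$, $s_J=1$, $\gamma_{J-1}\ge s_{J-1}=r+1$, and $k_u\ge2r$ for $2\le u\le J-1$.

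**Theorem 2 (Compositional classes).** *Let $\Delta_n(\mathcal F)=n^{-1/q}+n^{-\frac12-\frac{(2-q)\underline\gamma}{2r}}$.*

*(a) For every class $\mathcal F$,*
$$\varepsilon_n+n^{-1/q}\ \lesssim\ R_n(\mathcal F)\ \lesssim\ \varepsilon_n+\Delta_n(\mathcal F)\log^Cn .$$

*(b) Under Assumption 1, $R_n(\mathcal F)\gtrsim\varepsilon_n+\Delta_n(\mathcal F)$. The second term of $\Delta_n(\mathcal F)$ remains a lower bound for every fixed design $x_1,\dots,x_n$, even if all edge intensities are observed exactly.*

The exponent of Theorem 1 also fails for smooth compositions.

**Theorem 3 (Deep smooth classes).** *Let $s\ge2$, $\gamma>s/2$ and $\zeta>0$, and let $r$ be large enough in terms of $(s,\gamma,\zeta)$. Suppose that $s_u=s$ and $\gamma_u=\gamma$ for all $u$, and that the depth and hidden widths are large enough in terms of $(s,\gamma,\zeta,r)$. Then*
$$R_n(\mathcal F)\gtrsim n^{-\frac12-\frac{2\gamma-s+1-1/\gamma+\zeta}{2r}} .$$

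**Corollary 1.** *Let $Z_n=1$. Up to logarithmic factors, the following hold.*

*(a) If $\tilde\gamma\le\tilde s/2$, every class $\mathcal F$ has rate $n^{-\tilde\gamma/\tilde s}$.*

*(b) If $1\le q<2$, the slowest rate among classes $\mathcal F$ with given $q$ and $r$ has exponent exactly*
$$\min\Big\{2\rho,\ \frac12+\frac1r\Big(\frac1q-\frac12\Big)\Big\}.$$

*(c) If $\gamma>s/2$, the rate $n^{-2\rho}$ is attainable over $\mathcal P$ if and only if*
$$r\le\frac{(2\gamma+s)(2\gamma-s+1)}{2\gamma-s}.$$

**Remark 1.** Our upper bounds concern random attributes, whereas Theorem 2 of Xing and Yu (2026) concerns regular fixed designs. The fixed-design lower bound in Theorem 2(b) covers those designs too. Regularity alone cannot give our upper bounds. On a grid with spacing $w=n^{-1/r}$, a row of bumps in the first coordinate, of height of order $w^{\underline\gamma}$, can vanish at every node.

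## 3 Examples

The table lists exponents of $1/n$ for $Z_n=1$. In every row $\rho\ge1/r$, so Theorem 2 of Xing and Yu (2026) gives no polynomial rate.

| Heterogeneity | $(\tilde\gamma,\tilde s,r)$ | $\rho$ | $2\rho$ | Minimax exponent |
|---|---|---|---|---|
| Projection pursuit | $(1,3,5)$ | $1/5$ | $2/5$ | $1/3$ |
| Projection pursuit | $(2,1,10)$ | $2/5$ | $4/5$ | $7/10$ |
| Projection pursuit | $(1,1,5)$ | $1/3$ | $2/3$ | $2/3$ |
| $g(\sum_jh_j(x_j))$, all Lipschitz | $(1,1,5)$ | $1/3$ | $2/3$ | $3/5$ |

The last row uses Theorem 2 with $J=3$ and $(s_u)=(\gamma_u)=(1,r+1,1)$. After rescaling, this class contains the additive models with unknown link, and the hard instances in its proof have that form. The last two rows have the same exponent in ordinary regression but different exponents in a network.

## 4 Conclusion and Discussion

With uniform random attributes and $Z_n=1$, the out-of-sample exponent is at least $\min(\tilde\gamma/\tilde s,1/2)$ for every fixed $r$. This always exceeds $\rho$. Theorem 1 shows that no larger exponent holds for all $r$. Rates faster than $n^{-1/2}$ depend on the number of active attributes and on how the layers are arranged.

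We do not determine the rate for every class with $q<2$. For the classes of Theorem 3, with $Z_n=1$, the exponent is $1/2+c/r$, where $2c$ lies between $2\gamma-s$ and $2\gamma-s+1-1/\gamma+o(1)$ as $r\to\infty$. We leave open both this gap and whether a trained neural network attains these rates.

## Supplementary Materials

### S1 Lower bounds

**Lemma 1.** *Let $\phi_1,\dots,\phi_N$ be nonzero on disjoint subsets of $[0,1]^r$, each of measure at most $v$. Suppose that $0\le\phi_k\le a\le1$, that $\|\phi_k\|^2\gtrsim a^2v$, and that $\sum_k\omega_k\phi_k\in\mathcal C$ for all $\omega\in\{0,1\}^N$. If $nv\le1$ or $n^2a^2v\le Z_n^2$, then $R_n(\mathcal C)^2\gtrsim Na^2v$.*

*Proof.* Take $\beta=0$ and $\alpha=\sum_k\omega_k\phi_k$. Integrating $\hat\eta$ over $x'$ gives an estimator of $\alpha$ with no larger loss. Consider two vectors $\omega$ that differ only at $k$.

If $nv\le1$, then $\phi_k$ vanishes at all nodes with probability at least $1/4$. The two data laws are then within total variation $3/4$. In the other case, their Kullback–Leibler divergence is at most $Cn^2va^2/Z_n^2\le C$. In both cases Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the squared risk below by $c\sum_k\|\phi_k\|^2$. ∎

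Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. For a vector $y$, write $\chi(y)=\prod_j\chi(y_j)$. Below, $1/w$ is always an integer.

**The two standard terms.** Let $z_k$ be the centers of the $N=w^{-\tilde s}$ cubes of side $w$ that partition $[0,1]^{\tilde s}$. Put $\chi_k(x)=\chi((x_{1:\tilde s}-z_k)/w)$. For $\mathcal P$, take $\phi_k=cw^\gamma\chi_k$.

For $\mathcal F$, we follow Schmidt-Hieber (2020). The layers before $\tilde u$ copy $x_{1:\tilde s}$, layer $\tilde u$ computes $w^{\gamma_{\tilde u}}\sum_k\omega_k\chi_k$, and each later layer $u$ applies $t\mapsto t^{\gamma_u\wedge1}$.

In both cases $a\asymp w^{\tilde\gamma}$ and $v=w^{\tilde s}$. Choosing $w^{2\tilde\gamma+\tilde s}\asymp(Z_n/n)^2$ in Lemma 1 gives $R_n\gtrsim\varepsilon_n$. Choosing $w^{\tilde s}\asymp1/n$ gives $R_n\gtrsim n^{-1/q}$.

**The last term of Theorem 1.** Let
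$$Ux=\big(x_1,\dots,x_{s-1},(x_s+\dots+x_r)/\sqrt{r-s+1}\big).$$
Take $\phi_k=cw^\gamma\chi((Ux-(z_k,0))/w)$, where $z_k$ now ranges over the $w^{1-s}$ cell centers in $[0,1]^{s-1}$. The coordinates of $x$ are nonnegative, so $\phi_k(x)\neq0$ forces each of $x_s,\dots,x_r$ to be $O(w)$. Hence $v\asymp w^r$. With $w\asymp n^{-1/r}$, Lemma 1 gives $R_n^2\gtrsim w^{2\gamma-s+1}/n$. ∎

**Proof of Theorem 2(b).** Assumption 1 gives $\underline\gamma=\tilde\gamma_1\le\gamma_J$. The last two layers have $s_u/\tilde\gamma_u\le1/\gamma_J\le s_1/\tilde\gamma_1$, so $\tilde u\le J-2$. Put
$$b=\gamma_J,\qquad \sigma=\underline\gamma/b=\prod_{u\le J-2}(\gamma_u\wedge1),\qquad h=w^{\tilde\gamma/\underline\gamma}/8\le w/8 .$$
Fix a shift $\xi\in\Xi=[-w/8,w/8]^{\tilde s}\times[-1/4,1/4]^{r-\tilde s}$. With the centers $z_k$ of the standard construction, set $y_k=(z_k,\frac12,\dots,\frac12)+\xi$.

Stop the standard construction after layer $J-2$. It yields a function $\Psi_\omega$ with values in $[0,w^{\tilde\gamma/b}]$, equal to $\omega_kw^{\tilde\gamma/b}$ on $y_k+[-h,h]^r$. In parallel, the same layers compute
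$$d_j(x)=\min_k|x_j-y_{kj}|^\sigma,\qquad j\le r.$$
To do so, the first layer raises the distance to the power $\gamma_1$, and each later layer applies the power $\gamma_u\wedge1$. Width $2r$ suffices for both computations.

An affine layer and the final layer then produce
$$\Big(8^{-\sigma}\Psi_\omega-\sum_jd_j\Big)_+^b=\sum_k\omega_k\phi_k,\qquad \phi_k(x)=\Big(h^\sigma-\sum_j|x_j-y_{kj}|^\sigma\Big)_+^b .$$
The identity holds because the $y_k$ form a product grid, so the left side vanishes outside the cubes $y_k+[-h,h]^r$. Here $a=h^{\underline\gamma}$, $v=(2h)^r$ and $N=(8h)^{-q\underline\gamma}$. Choose $w$ so that $nv\asymp1$ and $nv\le4^{-r}/2$. Lemma 1 gives
$$R_n^2\gtrsim h^{(2-q)\underline\gamma}/n\asymp n^{-1-(2-q)\underline\gamma/r}.$$

Now fix any design and draw $\xi$ uniformly from $\Xi$. A design point can lie only in the cube belonging to its own cell, and it does so with probability at most $v/\mathrm{vol}(\Xi)\le4^rNv$. The expected number of occupied cubes is thus at most $N/2$. For some $\xi$, the sum of the $\phi_k$ over empty cubes therefore has squared norm $\gtrsim Na^2v$. This sum and the zero function give identical intensities, which proves the second claim. ∎

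**Proof of Theorem 3.** We use a few coordinates as digits that select a curve in $\mathbb R^s$. Each curve starts at its own bump and then bends aside to miss all the others.

Fix an integer $k'\ge1$. Put $k=\lceil\gamma(\gamma+k'-1)\rceil$, $\delta=w^{\gamma+k-1}$ and $\delta'=w^{\gamma+k'-1}$, so that $\delta\le\delta'^\gamma\le\delta'$. Call the intervals $[jw,(j+\frac12)w]$, $0\le j<1/w$, plateaus. Rescaling fixed smooth functions gives $H$ and $V$ on $[0,1]$, with $C^\gamma$ norms $O(1)$, such that:

- $H=jw^\gamma$ on plateau $j$;
- $0\le V\le w^\gamma$, with $V=w^\gamma$ off the plateaus and $V=0$ on their middle halves.

Write $x=(y,y',z,x'')$, where the first three blocks have lengths $k$, $k'$ and $s-2$. Let $t$ be the mean of $x''$. Put $P=\sum_lw^{l-1}H(y_l)$ and $P'=\sum_lw^{l-1}H(y_l')$. On distinct products of plateaus, $P$ equals distinct multiples of $\delta$. Likewise, $P'$ equals distinct multiples of $\delta'$. Define
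$$\Gamma=\Big(w^\gamma-\sum_lV(y_l)-\sum_lV(y'_l)\Big)_+^\gamma,\qquad F(x)=\Big(P+\frac\delta2\chi(t/\delta'),\ P'+t,\ z\Big).$$
Consider centers $o=(P_0+\delta/2,\,P_0',\,z_0)$. Here $P_0$ and $P'_0$ range over the plateau values, and $z_0$ ranges over a grid of spacing $\delta$ in $[0,1]^{s-2}$. Set
$$\phi_o=\Gamma\cdot\delta^\gamma\chi\big(4(F-o)/\delta\big).$$
Every sum $\sum_o\omega_o\phi_o$ is built from a bounded number of additions, one product, univariate maps and one $s$-variate map. All have $C^\gamma$ norm $O(1)$, using $\delta\le\delta'^\gamma$. After rescaling intermediate values and padding with identity maps, the sum belongs to $\mathcal F$.

Suppose $\phi_o(x)\ne0$. Since $\Gamma>0$, all coordinates of $y$ and $y'$ lie on plateaus. Also $|F(x)-o|_\infty<\delta/8$. The first coordinate forces $P=P_0$ and $t<\delta'/2$. The second then forces $P'=P_0'$ and $t<\delta/8$. Hence the sets $\{\phi_o\ne0\}$ are disjoint, and $\phi_o$ attains its maximum on a fixed fraction of its set. We have
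$$a=w^{\gamma^2}\delta^\gamma,\qquad v\asymp w^{k+k'}\delta^{r-k-k'},\qquad N\asymp w^{-k-k'}\delta^{2-s}.$$
Choose $w$ with $nv\asymp1$ and $nv\le1$. Then $\delta\gtrsim n^{-1/(r-k-k')}$, and Lemma 1 gives
$$R_n^2\gtrsim\delta^{e}/n,\qquad e=2\gamma+2-s-\frac{k+k'-2\gamma^2}{\gamma+k-1}.$$
As $k'\to\infty$, $e$ tends to $e_0=2\gamma-s+1-1/\gamma>0$. Fix $k'$ with $0<e\le e_0+\zeta/2$. Then $e/(r-k-k')\le(e_0+\zeta)/r$ for all large $r$. ∎

### S2 From observed nodes to the attribute space

Let $\mathcal C$ be $\mathcal F$ or $\mathcal P$, and write $\Delta_n=\Delta_n(\mathcal C)$. Put
$$\mathcal D=\{f_1-f_2+c:f_1,f_2\in\mathcal C,\ |c|\le2B_0\}.$$
In this section the $x_i$ are uniform on $[0,1]^r$.

**Proposition 1.** *With probability $1-O(n^{-2})$, every $f\in\mathcal D$ satisfies $\|f\|^2\lesssim\|f\|_n^2+\ell^C\Delta_n^2$.*

We use three standard facts.

First, $\mathcal D$ is bounded in $C^{\underline\gamma}$. Indeed, a $C^{a}$ map followed by a $C^{b}$ map is of class $C^{\min\{a(b\wedge1),\,b\}}$.

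Second, $\mathcal C$ and $\mathcal D$ have sup-norm $a$-nets of log-cardinality $O(a^{-q})$ for $a\le1$. A $C^\gamma$ ball in $s$ variables has entropy $O(a^{-s/\gamma})$ (Kolmogorov and Tikhomirov, 1959). An error $a$ in layer $u$ changes the output by $O(a^{\tilde\gamma_u/\gamma_u})$. The matrices $U_k$ add only $O(\log(2/a))$.

Third, $e^{-t}\le1-t/2$ on $[0,1]$. So every fixed function $F$ with values in $[0,1]$ satisfies
$$\mathbb E\exp\{n(\mu F/2-\mu_nF)\}\le1. \tag{1}$$
In particular, $\mu F\le2\mu_nF+2t/n$ with probability at least $1-e^{-t}$.

Put $a_-=n^{-1/q}$ and $a_+=(\ell/n)^{\underline\gamma/r}$. Let $\mathcal A$ be the set of powers of two in $[a_-,a_+]$. Then $|\mathcal A|\lesssim\ell$, and summing a geometric series gives
$$\sum_{a\in\mathcal A}a^2\mu_n\{|f|>a\}\le\tfrac43\|f\|_n^2. \tag{2}$$

**Lemma 2 (Only low levels matter).** *With probability $1-O(n^{-2})$, every $f\in\mathcal D$ satisfies*
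$$\|f\|^2\lesssim\|f\|_n^2+a_-^2+\sum_{a\in\mathcal A}a^2\mu\{|f|>7a\}.$$

*Proof.* Partition $[0,1]^r$ into cubes $E$ of side $h\asymp(\ell/n)^{1/r}$. Divide each into $N_0^r$ equal subcubes, where $N_0$ is a large constant. If the constant in $h$ is large, Chernoff's bound shows that every subcube contains at least $cnh^r$ nodes, with the stated probability.

On $E$, the function $f$ is within $Ca_+$ of a Taylor polynomial $P$ of bounded degree. Equivalence of norms gives $\sup_E|\nabla P|\lesssim\sup_E|P|/h$. So $|P|\ge\frac12\sup_E|P|$ on some subcube, and there $|f|\ge\frac12(\sup_E|f|-C'a_+)$. Therefore
$$h^r\big(\sup_E|f|-C'a_+\big)_+^2\lesssim n^{-1}\sum_{x_i\in E}f(x_i)^2 .$$
Summing over $E$ gives $\|f\|^2\lesssim\|f\|_n^2+\|\min(|f|,a_+)\|^2$. Finally, each value of $\min(|f|,a_+)$ is either at most $14a_-$ or lies in $(7a,14a]$ for some $a\in\mathcal A$. ∎

**Proof of Proposition 1 for $\mathcal F$.** For each $a\in\mathcal A$, apply (1) to the sets $\{|g|>2a\}$, with $g$ in an $a$-net of $\mathcal D$. Since $a^{-q}\gtrsim\ell$, a union bound gives, with probability $1-O(n^{-2})$,
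$$\mu\{|f|>7a\}\le2\mu_n\{|f|>a\}+Ca^{-q}/n\qquad\text{for all }f\in\mathcal D,\ a\in\mathcal A.$$
By Lemma 2 and (2),
$$\|f\|^2\lesssim\|f\|_n^2+a_-^2+\ell\,(a_-^{2-q}+a_+^{2-q})/n\lesssim\|f\|_n^2+\ell^C\Delta_n^2 .\qquad∎$$

For $\mathcal P$, this entropy count is too large. We instead isolate a small set on which a ridge sum can concentrate, and use a margin bound on its complement.

Fix $s\times r$ matrices $U_1,\dots,U_{2m}$ with orthonormal rows, an integer $M\in[\ell,n^2]$, and $\lambda=n^{-K}$ for a constant $K>0$. Let $\Phi(x)\in\mathbb C^d$ have entries
$$\exp\{\mathrm i\pi\nu^\top U_kx/(2r)\},\qquad k\le2m,\quad \nu\in\mathbb Z^s,\quad |\nu|_\infty\le M,$$
so that $d\lesssim M^s$. For a box $E$, define the Gram matrix and ridge leverage function
$$G_E=\lambda I+\int_E\Phi\Phi^*,\qquad \tau_E(x)=\Phi(x)^*G_E^{-1}\Phi(x).$$

**Lemma 3 (High leverage is rare).** *Let $Q=[0,1/2]^r$. Uniformly in the matrices $U_k$ and in $\kappa>0$,*
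$$\mu\{x\in Q:\tau_Q(x)>\kappa\}\lesssim\frac{\ell M^s}{\kappa}\Big\{\frac\ell M+\Big(\frac{M^s}{\kappa}\Big)^{1/(r-s)}\Big\}.$$

*Proof.* If $E\subset Q$, then $\tau_Q\le\tau_E$. Translating $x$ multiplies $\Phi$ by a diagonal unitary matrix, so $\tau_{E+z}(x+z)=\tau_E(x)$.

*Step 1: interior points.* This step adapts the averaging argument of Avron et al. (2019). Let $\ell/M\le T\le1/4$ and $E=[0,T]^r$. If $x\in Q$ is at distance at least $T$ from $\partial Q$, then $x-z+E\subset Q$ for all $z\in E$. Hence $\tau_Q(x)\le\tau_E(z)$. Averaging over $z$, with $H=\int_E\Phi\Phi^*$, gives
$$\tau_Q(x)\le T^{-r}\operatorname{tr}[H(H+\lambda I)^{-1}].$$

On $E$, all phases are $O(MT)$. Replace each exponential by its Taylor polynomial of degree $D=\lceil C_1MT\rceil$. For large $C_1$ each error is at most $e^{-D}$, and $de^{-2D}\le\lambda$ because $MT\ge\ell$. Block $k$ of the resulting vector is a polynomial of degree at most $D$ in the $s$ variables $U_kz$. Thus, for all $z\in E$, the vector $\Phi(z)$ is within $\sqrt\lambda$ of a fixed subspace of dimension at most $2m(D+1)^s$.

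Let $\Pi$ be the orthogonal projection onto this subspace. The matrix $H(H+\lambda I)^{-1}$ is dominated by both $I$ and $H/\lambda$. Its trace is therefore at most
$$\operatorname{rank}\Pi+\operatorname{tr}[(I-\Pi)H]/\lambda\le2m(D+1)^s+1 .$$
We conclude that
$$\tau_Q(x)\le C_2M^sT^{s-r}. \tag{3}$$

*Step 2: slices.* Write $x=(t,y)$ with $y\in Q'=[0,1/2]^{r-1}$, and suppose $t\le1/4$. For $0\le u\le1/4$, put $E_u=[-u,0]\times Q'$. The box $[t,t+u]\times Q'\subset Q$ is a translate of $E_u$. Jacobi's formula then gives
$$\int_{Q'}\tau_Q(t,y)\,dy\le\int_{Q'}\tau_{E_u}(-u,y)\,dy=\frac{d}{du}\log\det G_{E_u}.$$
Integrate over $u\in[0,1/4]$. Since $G_{E_0}=\lambda I$ and $\operatorname{tr}G_{E_{1/4}}\le d(\lambda+1)$, we obtain
$$\int_{Q'}\tau_Q(t,y)\,dy\le4d\log(1+1/\lambda)\lesssim\ell M^s. \tag{4}$$
For $t>1/4$, use $[t-u,t]\times Q'$ and $E_u=[0,u]\times Q'$ instead. The same bound holds in every coordinate direction.

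*Step 3: conclusion.* Take $T=\ell/M+(C_2M^s/\kappa)^{1/(r-s)}$. By (3), every $x\in Q$ with $\tau_Q(x)>\kappa$ lies within $T$ of $\partial Q$. This is trivially true if $T>1/4$. By (4), the integral of $\tau_Q$ over that boundary layer is $O(T\ell M^s)$. Markov's inequality finishes the proof. ∎

The next lemma is the PAC-Bayesian margin bound of Langford and Shawe-Taylor (2002) and McAllester (2003), in the form we need.

**Lemma 4.** *Let $\psi$ be a fixed measurable map into a Euclidean space with $|\psi|^2\le\kappa$. With probability at least $1-e^{-t}$, every vector $\theta$ satisfies*
$$\mu\{|\langle\theta,\psi\rangle|>3\}\le2\mu_n\{|\langle\theta,\psi\rangle|>1\}+(2\kappa\ell|\theta|^2+2t+6)/n .$$

*Proof.* Let $E_\vartheta=\{|\langle\vartheta,\psi\rangle|>2\}$ and $\pi_\theta=N(\theta,I/(2\kappa\ell))$. Integrate (1), applied to the indicator of $E_\vartheta$, against $\pi_0$. Markov's inequality and the variational formula for relative entropy give, with the stated probability and for all $\theta$,
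$$n\int[\mu(E_\vartheta)/2-\mu_n(E_\vartheta)]\,d\pi_\theta(\vartheta)\le\mathrm{KL}(\pi_\theta,\pi_0)+t=\kappa\ell|\theta|^2+t .$$
For each $x$, the event $|\langle\vartheta-\theta,\psi(x)\rangle|\ge1$ has $\pi_\theta$-probability at most $2/n$. Fubini's theorem completes the proof. ∎

**Proof of Proposition 1 for $\mathcal P$.** Absorbing the constant, write $f=\sum_{k\le2m}g_k(U_kx)$ with $\|g_k\|_{C^\gamma}\lesssim1$. Fix $a\in\mathcal A$.

*Step 1: an approximation that keeps the $L_2$ norm small.* Move $(U_1,\dots,U_{2m})$ to the nearest point of a fixed net of such tuples, of cardinality $n^{O(1)}$. Choose the net so fine that the resulting function $\bar f$ satisfies $\|f-\bar f\|_\infty\le a_-/3$. From now on $U_k$ denotes the moved matrices. Using a smooth cutoff, make each $g_k$ periodic with period $4r$ in each variable, without changing it on $[-r,r]^s$.

Let $\varphi$ be a real kernel supported in $Q$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$, and with $|\hat\varphi(\xi)|\lesssim e^{-c|\xi|^{1/2}}$. A finite linear combination of dilates of a Gevrey bump has these properties. Put $\delta=ca^{1/\gamma}$ with $c$ small, and consider
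$$x\mapsto\int\bar f(x+\delta z)\varphi(z)\,dz,\qquad x\in Q.$$
By Taylor's theorem, this function is within $a/3$ of $\bar f$. By Minkowski's inequality, its $L_2(Q)$ norm is $O(\|\bar f\|)$.

Its $k$th summand is a periodic function of $U_kx$. Since $|U_k^\top\nu|=|\nu|$, the Fourier coefficients of that summand are $O(e^{-c(\delta|\nu|)^{1/2}})$. Truncating at $M=\lceil C\ell^2/\delta\rceil$ changes the whole function by at most $a_-/3$. As $\delta\gtrsim n^{-1/s}$, we have $M\in[\ell,n^2]$. We obtain a real function $f_a=b^*\Phi$ with
$$\sup_Q|f-f_a|\le a,\qquad \|f_a\|_{L_2(Q)}\lesssim\|f\|+a_-,\qquad|b|^2\lesssim M^s .$$
Fix $K$ so large that $\lambda|b|^2\le a_-^2$.

*Step 2: level sets.* Set $\kappa=n/\ell^3$ and $\mathcal B_a=\{x\in Q:\tau_Q(x)>\kappa\}$. Put
$$\psi=G_Q^{-1/2}\Phi\,\mathbf 1_{Q\setminus\mathcal B_a},\qquad \theta=G_Q^{1/2}b/(2a),$$
and identify $\mathbb C^d$ with $\mathbb R^{2d}$. Then
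$$|\psi|^2\le\kappa,\qquad \langle\theta,\psi\rangle=\frac{f_a}{2a}\mathbf 1_{Q\setminus\mathcal B_a},\qquad |\theta|^2\lesssim\frac{\|f\|^2+a_-^2}{a^2}.$$
The map $\psi$ depends only on $a$ and the net point. So Lemma 4, with $t=C\ell$, holds simultaneously for all $n^{O(1)}$ choices with probability $1-O(n^{-2})$. On that event, for all $f$ and $a$,
$$a^2\mu(Q\cap\{|f|>7a\})\lesssim a^2\mu(\mathcal B_a)+a^2\mu_n\{|f|>a\}+\frac{\|f\|^2+a_-^2}{\ell^2}+\frac{a^2\ell}n . \tag{5}$$

*Step 3: summation.* We have $n^{-1/s}\lesssim\delta\lesssim(\ell/n)^{1/r}$, and hence $\ell/M\lesssim\delta\lesssim(\ell/(n\delta^s))^{1/(r-s)}$. Lemma 3 gives
$$a^2\mu(\mathcal B_a)\lesssim\ell^C\,\delta^{2\gamma}(n\delta^s)^{-1-1/(r-s)} .$$
The right side is a power of $\delta$, so it is largest at an end of the range. Up to logarithms, the two end values are $n^{-2\gamma/s}$ and $n^{-1-(2\gamma-s+1)/r}$. Thus $a^2\mu(\mathcal B_a)\lesssim\ell^C\Delta_n^2$. Also $a^2\ell/n\le\ell^Cn^{-1-2\gamma/r}\le\ell^C\Delta_n^2$.

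Reflections of the cube preserve $\mathcal D$ and the law of the sample. The same bounds therefore hold on all $2^r$ reflected copies of $Q$. Sum (5) over these copies and over $\mathcal A$. Lemma 2 and (2) give
$$\|f\|^2\lesssim\|f\|_n^2+\ell^C\Delta_n^2+\|f\|^2/\ell .$$
For large $n$, the last term is absorbed by the left side. ∎

### S3 Upper bounds in Theorems 1 and 2

*Reduction to regression.* Let $D$ be Poisson with mean $Ny_0$, where $y_0=e^{t/Z_n}$ and $|t|\le2B_0$. The map $L/Z_n$ is bounded and Lipschitz, and for all $y\geq0$,
$$|L(y)/Z_n-\log y_0-(y-y_0)/y_0|\lesssim(y-y_0)^2 .$$
So $L(D/N)$ estimates $t$ with bias $O(Z_n/N)$. By Bernstein's inequality and boundedness, it is sub-Gaussian with variance proxy $O(Z_n^2/N)$.

Put $c_\beta=Z_n\log(\sum_{j\in I_3}e^{\beta(x_j)/Z_n}/n')$, and define $c_\alpha$ likewise from $\alpha$ and $I_1$. Both lie in $[-B_0,B_0]$. Condition on the attributes in $I_3$. The pairs $(x_i,Y_i)$ are then independent observations of $f_0=\alpha+c_\beta$, with bias $O(Z_n/n)$ and variance proxy $O(Z_n^2/n)$.

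Given the design, least squares over a fixed finite set $\mathcal G$ satisfies
$$\mathbb E\|\hat g-f_0\|_{n'}^2\lesssim\min_{g\in\mathcal G}\|g-f_0\|_{n'}^2+(Z_n/n)^2\log(2|\mathcal G|). \tag{6}$$
This follows from the basic inequality and the bound on the expected maximum of $|\mathcal G|$ squared sub-Gaussian variables.

*The true tuple.* Let $S$ be the tuple of $\alpha$. The net in Step 2 of the algorithm has log-cardinality $O(\varepsilon_n^{-q})$, and $(Z_n/n)^2\varepsilon_n^{-q}=\varepsilon_n^2\ge n^{-2}$. Since $\hat f_S-f_0\in\mathcal D$, inequality (6) and Proposition 1 yield
$$\mathbb E\|\hat f_S-f_0\|^2\lesssim\varepsilon_n^2+\ell^C\Delta_n^2. \tag{7}$$

*Choosing the tuple.* Condition also on the data from $I_1$, and let $g=\hat f_{S'}-f_0$ for a tuple $S'$. This function may involve $2r$ attributes. However, independence of the coordinates gives
$$g=\mathbb E[g\mid x_S]+\mathbb E[g\mid x_{S'}]-\mathbb E[g\mid x_{S\cap S'}].$$
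Each term depends on at most $r$ attributes, is bounded in $C^{\underline\gamma}$, and has $L_2$ norm at most $\|g\|$. Taylor approximation on a cube of side $h\le1$, with equivalence of norms on polynomials, therefore gives
$$\|g\|_\infty^2\lesssim h^{-r}\|g\|^2+h^{2\underline\gamma}.$$

Apply (1) on $I_2$ to $g^2/\|g\|_\infty^2$ for each of the at most $n^{4r}$ tuples. With probability $1-O(n^{-2})$, all of them satisfy
$$\|g\|^2\le2\|g\|_{n'}^2+C\ell\|g\|_\infty^2/n .$$
Take $h^r$ to be a large multiple of $\ell/n$. Then
$$\|g\|^2\lesssim\|g\|_{n'}^2+\ell^Cn^{-1-2\underline\gamma/r}\le\|g\|_{n'}^2+\ell^C\Delta_n^2 .$$
Combine this with (6) on $I_2$ and with (7). Since $Z_n\le\sqrt n$, the selection cost $(Z_n/n)^2\ell$ is $O(\varepsilon_n^2)$. Hence
$$\mathbb E\|\hat f_\alpha-\alpha-c_\beta\|^2\lesssim\varepsilon_n^2+\ell^C\Delta_n^2 .$$

The same bound holds for $\hat f_\beta-\beta-c_\alpha$. Given the attributes, the total count from $I_1$ to $I_3$ is Poisson with mean $n'^2e^{(c_\alpha+c_\beta)/Z_n}$. The constant subtracted in Step 5 therefore estimates $c_\alpha+c_\beta$ with mean squared error $O(Z_n^2/n^2)$. Adding the three errors proves both upper bounds. ∎

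### S4 Proof of Corollary 1

(a) If $q\ge2$, then $1/q\le2/(2+q)$. Since $\underline\gamma q\le r$, the second term of $\Delta_n(\mathcal F)$ is at most the first. Apply Theorem 2(a).

(b) For $q<2$ we have $1/q>2\rho$. The upper bound follows from Theorem 2(a) and $\underline\gamma\ge1/q$. For the lower bound, take $J=3$, $(s_u)=(1,r+1,1)$, $(\gamma_u)=(1,r+1,1/q)$ and $k_2=2r$. This class has ratio $q$, has $\underline\gamma=1/q$, and satisfies Assumption 1.

(c) Here $\gamma/s>2\rho$. By Theorem 1, the rate $n^{-2\rho}$ is attainable exactly when $\frac12+\frac{2\gamma-s+1}{2r}\ge\frac{2\gamma}{2\gamma+s}$. This rearranges to the stated condition. ∎
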